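# Extensive-Form Proper Equilibria Are Hard to Compute with Two Altered Payoffs or Two Forgotten Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganzfried showed that an extensive-form (agent-form) proper equilibrium of a two-player zero-sum game with perfect recall can be computed in polynomial time. We show that the problem becomes hard under two very small relaxations, each of which leaves perfect equilibrium polynomial.

First, it is PPAD-complete for games obtained from a zero-sum game by lowering one player's payoff at two leaves. This holds even when no best reply changes and all information sets are binary, apart from two with three actions. Both counts are optimal for this class: one altered leaf, or one three-action set with a dominant action, admits a polynomial-time algorithm.

Second, it is CLS-hard for exactly zero-sum games in which one player forgets two bits, each recording which of two strictly dominated actions he took. One forgotten bit can already force irrational probabilities.

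Both lower bounds apply to explicit game trees with rational chance probabilities, and to approximating the behavioral probabilities with any error below $1/2$.

| Two-player game | Extensive-form perfect | Extensive-form proper |
|---|---|---|
| Zero-sum | Polynomial [6] | Polynomial [9] |
| Zero-sum except at one leaf | Polynomial | Polynomial (Theorem 3) |
| Zero-sum best replies; binary except for one blunder set | Polynomial | Polynomial (Theorem 3) |
| **Zero-sum best replies; two altered leaves; binary except for two blunder sets** | Polynomial | **PPAD-complete (Theorem 1)** |
| Zero-sum; one forgotten bit | Polynomial | Can be irrational (Section 3.1) |
| **Zero-sum; two forgotten bits** | Polynomial | **CLS-hard (Theorem 2)** |

*Table 1: Finding one equilibrium. The first four rows assume perfect recall. Section 3 defines the terms.*

## 1 Introduction

A trembling-hand refinement asks each player to prepare for mistakes. Under Selten's perfection [17], it suffices to know which actions are mistakes. Myerson's properness [16] also ranks mistakes by their cost. It therefore depends on comparisons between actions that no rational player would choose.

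In two-player zero-sum games with perfect recall, these comparisons do not affect tractability. Farina and Gatti [6] compute an extensive-form perfect equilibrium in polynomial time, and Ganzfried [9] does the same for properness.

This paper asks how far the hypotheses of the second result can be weakened. The first result tolerates changes in how a player evaluates or remembers his own blunders. He may dislike a blunder more than his opponent enjoys it, provided that best replies stay the same. He may also remember that he blundered and forget how. Under standard complexity assumptions, the result for properness tolerates neither change, even when properness adds only two comparisons to perfection.

**Contributions.** We prove the bounds in Table 1 using three constructions.

1. Two comparisons between blunders steer the two inputs of a circuit, which the opponent evaluates. Two altered leaves feed the outputs back, so every proper equilibrium encodes a fixed point.
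2. Two forgotten bits choose a point at which both players solve a linear program. The difference of the values encodes a smooth function. Smoothing and shifting the programs removes all spurious equilibria.
3. With one altered leaf or one comparison between blunders, a one-parameter search combines with the limit extraction of [9] to give an exact algorithm.

The lower bounds cover every proper equilibrium, whatever the relative sizes of the trembles at different information sets.

## 2 Complexity Results for Related Problems

Two earlier results show computational difficulties specific to properness. Hansen and Lund [11] prove that *verifying* a proper equilibrium of a bimatrix game is NP-complete. Zhang et al. [22] prove that *finding* one is NP-hard in polytope games, where exponentially many pure strategies must be ranked. In two-player trees, quasi-proper and normal-form proper equilibria are PPAD-complete [12, 22], but that hardness is inherited from Nash equilibrium. Our games are explicit trees in which even a perfect equilibrium is easy to find.

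Theorem 1 is closest in technique to work on games of low rank. Rank-one games are tractable [1, 10]. Mehta [14] proves PPAD-hardness of Nash equilibrium at rank three, and [1] reports a claim of Chen and Paparas for rank two. We use Mehta's planar fixed-point problem and her encoding of circuits by linear programs. Her games cannot serve here, because ours must have exactly the best replies of a zero-sum game. Theorem 3 adapts the binary search of [1].

Imperfect recall is known to cause hardness and irrationality [13]. CLS-hardness is known for one-player imperfect-recall games [19] and for a two-member team facing an adversary [2]. In those reductions, the amount of forgotten or unshared information grows with the instance. Theorem 2 fixes it at two bits.

The main obstacle to Theorem 2 is that a simulated circuit can report false gradients. Fearnley et al. [8] met this obstacle for quadratic programs, and we borrow their use of separated subgrids. Our remedy combines differences of Moreau envelopes [18], Yarotsky's sawtooth approximation of a square [21], and shifted samples as in [4].

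## 3 Game Model and Main Results

Games are finite two-player trees with rational payoffs and chance probabilities, encoded in binary. No play visits an information set twice. For a behavioral profile $b$, let $V_h(a;b)$ be the payoff of the owner of information set $h$ when $b_h$ is replaced by action $a$ and all other behavior stays fixed.

**Definition 1 (Properness and perfection).** A completely mixed profile $b$ is *$\varepsilon$-proper* if
$$V_h(a;b)<V_h(c;b)\implies b_h(a)\le\varepsilon\, b_h(c)$$
for all $h,a,c$. It is *$\varepsilon$-perfect* if the same hypothesis implies $b_h(a)\le\varepsilon$. Limits of such profiles as $\varepsilon\downarrow0$ are *extensive-form proper* and *perfect equilibria*. We usually omit "extensive-form."

We repeatedly use one consequence of the definition. Along a sequence of $\varepsilon$-proper profiles with $\varepsilon\downarrow0$, suppose that $V_h(a;b)-V_h(c;b)$ has the sign of a quantity converging to $D$. Then
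$$\frac{b_h(a)}{b_h(a)+b_h(c)}\longrightarrow\begin{cases}1&\text{if }D>0,\\0&\text{if }D<0.\end{cases}\tag{1}$$

**Definition 2 (The two relaxations).** A *blunder set* is an information set with three actions, one of which is the unique best action at every completely mixed profile. That action is *safe*, and the other two are *blunders*.

A perfect-recall game has *zero-sum best replies* if it comes with a zero-sum game on the same tree that has the same best actions at every information set and every completely mixed profile. This is best-response equivalence [15] in the agent form.

A game *forgets $k$ bits* if it comes with $k$ blunder sets for which the following operation produces a game of perfect recall. At each of these sets, merge the two blunders into one action, after which a fair coin selects between them.

**Lemma 1 (Perfection remains tractable).** *A perfect equilibrium can be computed in polynomial time in games with zero-sum best replies, and in zero-sum games that forget any number of bits.*

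*Proof.* In the first case, the two games have the same $\varepsilon$-perfect profiles. In the second, take an $\varepsilon$-perfect profile of the merged game. Each merged action is inferior, so it has probability at most $\varepsilon$. Splitting it evenly preserves all other action values and gives an $\varepsilon$-perfect profile of the original game. In both cases, apply [6]. ∎

Call a profile *close to proper* if some proper equilibrium differs from it by less than $1/2$ in every behavioral probability.

**Theorem 1.** *Finding a profile close to proper is PPAD-hard for two-player perfect-recall games with all the following properties.*

1. *Every leaf pays $(1,-1)$ or $(-1,1)$, except for two leaves that pay $(-1,-1)$.*
2. *Changing those two leaves to $(1,-1)$ gives a zero-sum game with the same best replies. It has the same Nash, sequential, normal-form perfect, quasi-perfect and extensive-form perfect equilibria.*
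3. *Every information set is binary, except for two blunder sets.*

*Finding an exact proper equilibrium of any two-player perfect-recall game is in PPAD.*

As in [22], membership means reducibility to a PPAD problem. It does not assert efficient verification.

**Theorem 2.** *Finding a profile close to proper is CLS-hard for two-player zero-sum games that forget two bits. This holds even if all payoffs are $\pm1$ and every information set other than the two blunder sets is binary.*

**Theorem 3.** *An exact proper equilibrium of a two-player perfect-recall game can be computed in polynomial time if either*

*(a) the game is zero-sum except at one leaf, or*

*(b) it has zero-sum best replies, and all information sets have at most two actions, apart from at most one blunder set.*

In our constructions, payoff $1$ is a *win*, and we measure utility by winning probability.

### 3.1 An Example with One Forgotten Bit

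Player 1 either wins immediately or makes one of two blunders, labeled $0$ and $1$. Let $\theta$ be the relative probability of blunder $1$. He then forgets the label and chooses a second bit, which equals $1$ with probability $p$. Player 2 sees neither bit and chooses among three actions with probabilities $y_0,y_1,y_2$. These let player 1 win with probabilities $c_0/4,c_1/4,c_2/4$, where
$$c_0=\theta p+\theta+p,\qquad c_1=2-2\theta,\qquad c_2=2-2p.$$

Take a proper equilibrium, and pass to a subsequence on which $\theta$ converges. We apply (1) to the limits.

If $y_0=0$, then by symmetry we may assume $y_1>0$. This forces $\theta=0$, so $c_1>c_0$, contradicting $y_1>0$. Hence $y_0>0$. If $y_1=0$, then $\theta=1$ and $c_1<c_0$, another contradiction. The same holds for $y_2$.

Thus $c_0=c_1=c_2$, which gives $p=\sqrt6-2$. The rationality conclusion of [9] therefore fails with one forgotten bit.

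## 4 Circuits as Linear Programs

Let $Q=[0,1]^2$. A *circuit* has input $s\in Q$ and uses maxima, minima and rational affine operations. Its designated outputs lie in $[0,1]$.

Using $\max(a,b)=a+\max(0,b-a)$, write its gates as
$$z_j=\max\{0,L_j(s,z_1,\dots,z_{j-1})\},\qquad j=1,\dots,n,$$
with $L_j$ affine. Rescale the gates to take values in $[0,1]$, and append an unscaled gate for each output. Let $z(s)$ be the vector of gate values. A Lipschitz bound for $z(s)$ of polynomial bit length can be computed gate by gate.

The circuit has the linear relaxation
$$s\in Q,\qquad z\in[0,1]^n,\qquad z_j\ge L_j(s,z)\quad(1\le j\le n).\tag{2}$$

**Lemma 2 (Forced evaluation, after Mehta [14]).** *One can compute in polynomial time a vector $w$ with the following property. For every $s\in Q$ and every $c$ with $\|c\|_\infty\le1$, the unique minimizer of $(w+c)\cdot z$ subject to (2) is $z(s)$.*

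*Proof.* Let the integer $\Lambda\ge1$ bound the absolute values of the coefficients of the $L_j$. Define, backwards from $j=n$,
$$w_j=2+\sum_{k>j}(w_k+1)(1+\Lambda)^{k-j}.$$
These numbers have polynomial bit length.

Drop the upper bounds on $z$, and take a feasible $z\ne z(s)$. Let $j$ be the last index with $e=z_j-\max(0,L_j)>0$. Lower $z_j$ by $e$ and recompute the later gates. By induction, gate $k$ changes by at most $(1+\Lambda)^{k-j}e$. The objective therefore falls by at least $(w_j-1)e-(w_j-2)e>0$. Repeating this step ends at $z(s)$, which satisfies the upper bounds. ∎

Write $W(s)=w\cdot z(s)$.

We also need to read digits. Given $t\in[0,1]$, an integer $T$ and a rational $\gamma>0$, put
$$t_0=t,\qquad t_{l+1}=1-|2t_l-1|,\qquad \beta_l=\min\Big\{1,\max\Big\{0,\tfrac12+\tfrac{t_l-1/2}{2\gamma}\Big\}\Big\}\tag{3}$$
for $0\le l<T$. A *cell* is an interval between consecutive multiples of $2^{-T}$.

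**Lemma 3 (Digit reading).**

*(a) The distance from $t$ to the nearest cell midpoint is $2^{-T}|t_T-1/2|$.*

*(b) On the part of a cell at distance at least $\gamma$ from its endpoints, all quantities in (3) are affine. There the $\beta_l$ are constant bits that encode the cell.*

*(c) For any $t$, estimates of the $\beta_l$ with errors below $1/2$ yield, in polynomial time, a point $\hat t\in[0,1]$ with $|\hat t-t|\le2^{-T}+4\gamma$.*

*Proof.* By induction, $t_l$ is affine between consecutive multiples of $2^{-l}$, and $|t_l-1/2|$ is $2^l$ times the distance from $t$ to the odd multiples of $2^{-l-1}$. This gives (a) and (b). The bits form the Gray code of the cell.

For (c), round the estimates and set $\hat t_T=0$. Let $\hat t_l=\hat t_{l+1}/2$ if the rounded bit is $0$, and $\hat t_l=1-\hat t_{l+1}/2$ otherwise. If $|t_l-1/2|\ge\gamma$, this is the correct inverse branch. Otherwise the two preimages of $t_{l+1}$ differ by less than $2\gamma$. Hence
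$$|\hat t_l-t_l|\le\tfrac12|\hat t_{l+1}-t_{l+1}|+2\gamma,$$
and the bound follows. ∎

## 5 From Two Altered Payoffs to Fixed Points

Take a circuit whose outputs include $(o_1,o_2)=F(s)$ for a map $F:Q\to Q$. Add a slack variable, scaled to $[0,1]$, to each gate inequality in (2). This gives a nonempty polytope
$$Y=\{y\in[0,1]^N:r_j(y)=0,\ 1\le j\le n\}.$$
Here the $r_j$ are affine, and $y$ lists $s$, $z$ and the slacks. We regard $o_1,o_2$ as coordinates of $y$.

Player 2 has $N$ binary information sets. At the $k$th, she chooses bit $1$ with probability $y_k$.

For an affine function $\ell(y)=\ell_0+\sum_k\ell_ky_k$, the *test of $\ell$* is the following subtree. Chance draws $k$ uniformly. Player 2 learns only $k$ and chooses a bit $\omega$. Player 1 then wins with probability $\frac12+\rho(\ell_0+N\ell_k\omega)$, and otherwise player 2 wins. Thus player 1 wins the test with probability $\frac12+\rho\ell(y)$. Choose a common rational $0<\rho<1/(8N)$ that puts all these chance probabilities in $[1/4,3/4]$.

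Choose $\lambda>0$ so that $\lambda W$ is $\frac12$-Lipschitz. The zero-sum game $\Gamma^\circ$ begins with chance drawing a component $j\in\{0,\dots,n\}$ uniformly. Only player 1 observes $j$.

In a component $j\ge1$, he chooses a sign, and the test of $\pm r_j$ follows. Component $0$ starts at a node $h_1$ and contains one further node $h_2$ of player 1. Both are singleton information sets.

| Node | Action | Continuation |
|---|---|---|
| $h_1$ | safe | Player 1 wins |
| $h_1$ | up | Fair coin: go to $h_2$, or test $-s_1$ |
| $h_1$ | down | Fair coin: player 1 wins, or test $s_1$ |
| $h_2$ | safe | Player 1 wins |
| $h_2$ | up | Test $\lambda w\cdot z-s_2$ |
| $h_2$ | down | Test $\lambda w\cdot z+s_2$ |

For $i=1,2$, consider the test after *down* at $h_i$. At the chance node where player 2 has chosen bit $1$ for coordinate $o_i$, split off a winning leaf of player 1 with probability $2N\rho$. Obtain $\Gamma$ by making both players lose at these two leaves. This lowers player 1's value of the corresponding test by $2\rho o_i$.

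**Lemma 4 (Unchanged best replies).** *The game $\Gamma$ has perfect recall and satisfies properties 1–3 of Theorem 1.*

*Proof.* Player 1 has singleton information sets, and player 2 moves at most once in a play. Recall is therefore perfect.

Only player 1's payoff in component $0$ has changed. Conditional on reaching $h_i$, safe wins surely in both games, and neither other action does, whatever happens elsewhere. So $h_1,h_2$ are blunder sets. The two games also have the same best replies for agents, for continuation strategies and for whole strategies. Each concept in property 2 depends on payoffs only through these best replies. ∎

**Lemma 5 (Properness forces a fixed point).** *In every proper equilibrium of $\Gamma$, player 2's strategy $y^*$ satisfies $z^*=z(s^*)$ and $F(s^*)=s^*$.*

*Proof.* Take a sequence of $\varepsilon$-proper profiles converging to the equilibrium. An action with positive limit probability is eventually a best action. Player 2's payoff is affine in the whole vector $y$. Hence $y^*$ is a best reply to player 1's strategy at every sufficiently late term of the sequence, and also in the limit.

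In the limit, player 1 plays safe at $h_1$. Let $\nu_j$ be his expected sign in component $j$. His best replies give $\nu_jr_j(y^*)=|r_j(y^*)|$. On the other hand, $y^*$ minimizes $\sum_j\nu_jr_j(y)$, which vanishes on $Y$. Therefore $y^*\in Y$.

Now fix a late term, and let $p_i,q_i>0$ be the probabilities of up and down at $h_i$. The components $j\ge1$ have constant payoffs on $Y$. Thus $y^*$ minimizes
$$(q_1-p_1)s_1+p_1\big[(q_2-p_2)s_2+(p_2+q_2)\lambda w\cdot z\big]\tag{4}$$
over $Y$. The coefficient of $w\cdot z$ is positive, so Lemma 2 gives $z^*=z(s^*)$. Consequently $s^*$ minimizes (4) over $Q$, with $w\cdot z$ replaced by $W(s)$.

At $h_2$, the conditional advantage of up over down is $2\rho(o_2-s_2)$. At $h_1$ it is $\rho(o_1-s_1)$ plus a vanishing term, because the continuation value at $h_2$ tends to $1$.

Suppose that $F_i(s^*)>s_i^*$. By (1), $q_i/p_i\to0$, so eventually
$$p_i-q_i>\tfrac12(p_i+q_i).$$
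Since $\lambda W$ is $\frac12$-Lipschitz, the objective is then strictly decreasing in $s_i$. For $i=1$, this also uses $p_1(p_2+q_2)\le p_1+q_1$. Hence $s_i^*=1$, contradicting $F_i(s^*)\le1$.

If $F_i(s^*)<s_i^*$, the same argument with up and down exchanged forces $s_i^*=0$, again a contradiction. ∎

## 6 From Two Forgotten Bits to Stationary Points

In this section, unmarked norms are Euclidean and all constants in $O(\cdot)$ are absolute.

### 6.1 A Smooth Problem and Its Interpolation

Fearnley et al. [7] prove that the following promise problem is CLS-hard. The input specifies a tolerance $\delta>0$, a bound $L$, and a continuously differentiable function $f_0$ on $Q$. The function and its gradient are $L$-Lipschitz and can be evaluated in polynomial time. The task is to find a *$\delta$-KKT point*: a point $s$ with $\partial_if_0(s)\le\delta$ whenever $s_i<1$, and $\partial_if_0(s)\ge-\delta$ whenever $s_i>0$.

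**Lemma 6 (Inward gradients).** *It is CLS-hard to find $s\in Q$ with $\|\nabla f(s)\|\le\eta$, given a rational $\eta>0$ and a polynomial-time computable $f:Q\to[0,1)$ satisfying these promises:*

- *$\|\nabla f\|\le1$, and $\nabla f$ is $1$-Lipschitz;*
- *$\partial_if(s)\ge0$ when $s_i\le\eta$, and $\partial_if(s)\le0$ when $s_i\ge1-\eta$.*

*Proof.* Rescale so that $L=1$. We may assume $\delta\le1$. Put $\zeta=\delta/3$ and
$$f_1(s)=f_0(s)-\zeta^{-1}\sum_i\operatorname{dist}(s_i,[\zeta,1-\zeta])^2.$$
The sign conditions hold within $\zeta/2$ of the corresponding sides of $Q$.

Suppose $\|\nabla f_1(s)\|\le\zeta$. Move each coordinate outside $[\zeta,1-\zeta]$ to the nearer end of $[0,1]$. This changes $\nabla f_0$ by at most $\sqrt2\zeta$ and produces a $\delta$-KKT point.

Finally, rescale $f_1$ and add a constant to meet the remaining bounds. Take $\eta$ below both $\zeta/2$ and the rescaled tolerance. ∎

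Fix such an $f$ and a small mesh $\kappa=2^{-m}$. Triangulate $Q$ by the lines on which $s_1$, $s_2$ or $s_1-s_2$ belongs to $\kappa\mathbb Z$. Call a point *clear* if all three quantities are farther than $\kappa/20$ from $\kappa\mathbb Z$.

Round $f$ down to multiples of $\kappa^2$ at the grid points, and let $\bar f$ be the piecewise-linear interpolant. On a triangle, each partial derivative of $\bar f$ is a difference quotient along an edge. The mean value theorem gives
$$\nabla\bar f=\nabla f(p)+O(\kappa)\quad\text{on triangles within }3\kappa\text{ of }p\in Q.\tag{5}$$

**Lemma 7 (Exact interpolation).** *One can construct in polynomial time a circuit that computes $\bar f$ on all of $Q$. Every gate is affine on the clear part of each triangle.*

*Proof.* Put $S=s/\kappa$. Then $\bar f=\sum_vf_v\phi_v$, where $v$ ranges over the integer grid points and $f_v$ is the rounded value. The hat function at $v$ is
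$$\phi_v=\max\{0,1-R(S-v)\},\qquad R(d)=\max(0,d_1,d_2)-\min(0,d_1,d_2).$$
Set $f_v=0$ outside the grid. We compute the sum separately for each residue class $v\equiv c\pmod4$, with $c\in\{0,1,2,3\}^2$.

Apply (3) to $t=(S_i-c_i+6)/2^{m+2}$, with $T=m$ and $\gamma=\kappa/80$. Cell midpoints correspond to $S_i\in c_i+4\mathbb Z$. Lemma 3(a) therefore computes $D_i=\operatorname{dist}(S_i,c_i+4\mathbb Z)$ exactly.

When both $D_i\le2-1/20$, the bits identify the nearest point $v$ of the class. Feed them to a Boolean circuit that computes $v$ and the digits of $f_v=\sum_{k=1}^{2m}2^{-k}a_k$. Simulate that circuit with $\min$, $\max$ and $1-x$, so that its values always lie in $[0,1]$. Then compute
$$\phi=\max\{0,\min\{1-R(S-v),\,1-D_1,\,1-D_2\}\},\qquad\sum_k2^{-k}\min(\phi,a_k),$$
taking the inner minimum from left to right.

If both $D_i\le2-1/20$, then $R(S-v)\ge D_i$. Hence $\phi=\phi_v$, and the sum is $f_v\phi_v$. All other hats of the class vanish. Otherwise some $D_i>1$, and both the computed sum and the true contribution of the class are zero.

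On the clear part of a triangle, all bits are constant. Each remaining maximum or minimum can switch branches only on a line of the triangulation. ∎

Append to this circuit the outputs (3) for $t=s_1$ and $t=s_2$, with $T=m$ and $\gamma=\kappa/20$. The affine property is preserved. These outputs will be used for decoding.

### 6.2 Canceling the Cost of the Circuit

By Lemma 2, the functions
$$W_0=W,\qquad W_1=W+\bar f$$
are minimum values of linear objectives subject to (2). Both are therefore convex. Their difference is $\bar f$, but at a kink the difference of two subgradients may be far from $\nabla\bar f$. We control this error by smoothing both functions.

Let $K$ be a common Lipschitz bound for $W_0$ and $W_1$. Put $\mu=\kappa/(200K)$, and choose $T$ with $2^{-T}\le\kappa\mu$. Let $P$ be the piecewise-linear interpolant of $t^2$ at the multiples of $2^{-T}$ in $[0,1]$. Define
$$\psi(d)=\frac{P(|d_1|)+P(|d_2|)}{2\mu},\qquad \widehat W_j(q)=\min_{s\in Q}\{W_j(s)+\psi(q-s)\}\quad(q\in Q).\tag{6}$$
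The function $\psi$ is convex, with $\psi(0)=0$ and $\psi(d)\ge\|d\|^2/(2\mu)$. Every subgradient of $\psi$ at $d\in(-1,1)^2$ is $d/\mu+O(\kappa)$.

**Lemma 8 (Linear representation).** *One can compute in polynomial time rational data such that, for $q\in Q$ and $j=0,1$,*
$$\widehat W_j(q)=\min\{c_j\cdot y:\ y\in[0,1]^N,\ By=d+Cq\}.\tag{7}$$
*Every optimal $y$ contains a minimizer $s$ of (6), together with $z(s)$.*

*Proof.* The iterates in (3) satisfy $P(t)=t-\sum_{l=1}^T4^{-l}t_l$ [21]. We claim that $P(|u|)$ is the minimum of $t_0-\sum_l4^{-l}t_l$ subject to
$$|u|\le t_0\le1,\qquad 0\le t_l\le\min(2t_{l-1},2-2t_{l-1}).$$
Take the last $t_l$, with $l\ge1$, that is below its upper bound. Raise it by the gap $e$ and recompute the later iterates. The direct decrease in the objective is $4^{-l}e$. The later increase is at most $\sum_{k\ge1}4^{-l-k}2^ke=4^{-l}e$. So the exact iterates are optimal. Since $P$ is increasing, $t_0=|u|$ is optimal.

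Combine two such programs, for $u=q_i-s_i$, with (2), and add scaled slacks. Lemma 2 gives the last assertion. ∎

**Lemma 9 (Cancellation).** *Let $p\in[2\kappa,1-2\kappa]^2$, and put $q_a=p+\frac{a\kappa}{5}(1,2)$ for $a=0,\dots,4$. Every minimizer in (6) at $q_a$ is within $\kappa/100$ of $q_a$. For any subgradients $g_{a,j}\in\partial\widehat W_j(q_a)$,*
$$\Big\langle\sum_a(g_{a,1}-g_{a,0}),\ \nabla f(p)\Big\rangle\ge\|\nabla f(p)\|^2-O(\kappa).$$

*Proof.* Put $G=\nabla f(p)$. Fix $a$ and omit it from the notation. Let $s^j$ be a minimizer for $\widehat W_j(q)$. Comparison with $s=q$ gives
$$\frac{\|q-s^j\|^2}{2\mu}\le K\|q-s^j\|.$$
Hence $\|q-s^j\|\le\kappa/100$. In particular, $q$ and $s^j$ are interior to $Q$.

For small $u$, both $W_j(s^j+u)+\psi(q-s^j)$ and $W_j(s^j)+\psi(q-s^j+u)$ are at least
$$\widehat W_j(q+u)\ge\widehat W_j(q)+g_j\cdot u.$$
Therefore $g_j$ belongs to both $\partial W_j(s^j)$ and $\partial\psi(q-s^j)$. With $\Delta=(s^0-s^1)/\mu$, the second membership gives
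$$g_1-g_0=\Delta+O(\kappa).\tag{8}$$

By (5), the function $W_1(s)-W_0(s)-G\cdot s$ is $O(\kappa)$-Lipschitz near $s^1$. Directional derivatives are the support functions of subdifferentials. Hence some $g'\in\partial W_0(s^1)$ satisfies
$$g_1=g'+G+O(\kappa).\tag{9}$$

Convexity of $W_0$ gives $\langle g'-g_0,s^1-s^0\rangle\ge0$. By (8) and (9), this says $\langle\Delta-G+O(\kappa),\Delta\rangle\le0$. Consequently
$$\langle G,\Delta\rangle\ge\|\Delta\|^2-O(\kappa)\|\Delta\|\ge-O(\kappa^2).$$
Since $\|G\|\le1$, every shift contributes $\langle g_1-g_0,G\rangle\ge-O(\kappa)$.

It remains to find one shift with a large contribution. As $a$ varies, each of the forms $s_1$, $s_2$, $s_1-s_2$, evaluated at $q_a$, takes five equally spaced values modulo $\kappa$. Each form is therefore closer than $\kappa/10$ to $\kappa\mathbb Z$ for at most one $a$.

Choose an $a$ for which none is that close. The disc of radius $\kappa/100$ around $q_a$ is clear, so $W_0$ is affine on a neighborhood of it. Then $g'=g_0$, and (9) shows that this shift contributes at least $\|G\|^2-O(\kappa)$. ∎

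### 6.3 The Game

For $\theta\in Q$, set $p=2\kappa(1,1)+(1-4\kappa)\theta$, and define $q_a$ as in Lemma 9. For each pair $(a,j)$, take separate vectors $y\in[0,1]^N$ and $\nu$, with the entries of $\nu$ in $[-1,1]$. Put
$$\mathcal L_{a,j}=c_j\cdot y+M\nu\cdot(By-d-Cq_a),\qquad \Pi=\sum_a(\mathcal L_{a,1}-\mathcal L_{a,0}).$$

Choose $M$ so that, for every $q\in Q$, the equalities in (7) have an optimal multiplier of sup norm below $M$. A number of polynomial bit length suffices. Indeed, the dual feasible region does not depend on $q$, and each of its minimal faces contains a point of polynomial bit length.

For $j=1$, player 2 controls $y$ and player 1 controls $\nu$. For $j=0$, the roles are reversed. Each coordinate has its own binary information set. A coordinate of $y$ is an action probability, and a coordinate of $\nu$ is an expected sign.

The game starts with two successive blunder sets $h_1,h_2$ of player 1. At each, safe wins immediately and the blunders are labeled $0$ and $1$. No later information set, including $h_2$, reveals a label. Let $\theta_i$ be the relative probability of blunder $1$ at $h_i$.

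After two blunders, chance selects one binary information set of each player uniformly. Each player learns only which of their own sets was selected, and chooses an action there. A final lottery determines the winner.

This lottery can give player 1 the conditional winning probability $\frac12+\rho\Pi$, for a small rational $\rho>0$. To see this, note that a monomial of $\Pi$ contains at most one coordinate of each player, besides possibly one $\theta_i$. Assign each monomial to a pair of information sets containing its coordinates. Evaluate it at the realized actions and multiply by the number of pairs. Let the lottery have probability $\frac12$ plus $\rho$ times the sum assigned to the selected pair. Choose $\rho$ so that these probabilities lie in $[1/4,3/4]$.

The game is zero-sum and forgets two bits.

**Lemma 10 (Properness forces stationarity).** *In every proper equilibrium, the vector $y$ for $(a,j)=(0,1)$ contains $(s,z(s))$ for a point $s$ with $\|\nabla f(s)\|=O(\sqrt\kappa)$.*

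*Proof.* Pass to a subsequence on which $\theta$ converges. At each binary set, and between each pair of blunders, the value difference is a positive multiple of the corresponding derivative of $\Pi$ for player 1, or of $-\Pi$ for player 2. By (1), every limit coordinate is optimal for its owner.

Each $\mathcal L_{a,j}$ is affine in $y$ and affine in $\nu$. So each limit pair $(y,\nu)$ is a saddle point, with $y$ minimizing. In particular, $y$ minimizes
$$c_j\cdot y+M\|By-d-Cq_a\|_1.$$
By the choice of $M$, this expression exceeds $\widehat W_j(q_a)$ whenever the residual is nonzero. Hence $y$ is optimal in (7).

Put $g_{a,j}=-MC^\top\nu$. For $q'\in Q$, let $y'$ be optimal in (7) at $q'$. Then
$$\widehat W_j(q')=\mathcal L_{a,j}(y',\nu)+g_{a,j}\cdot(q'-q_a)\ge\widehat W_j(q_a)+g_{a,j}\cdot(q'-q_a).$$
Thus $g_{a,j}\in\partial\widehat W_j(q_a)$.

Let $I=\sum_a(g_{a,1}-g_{a,0})$, so that $\nabla_\theta\Pi=(1-4\kappa)I$. Assume $2\kappa\le\eta$. If $I_i>0$, then $\theta_i=1$, and so $\partial_if(p)\le0$. If $I_i<0$, then $\theta_i=0$, and so $\partial_if(p)\ge0$. Hence $\langle I,\nabla f(p)\rangle\le0$.

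Lemma 9 now gives $\|\nabla f(p)\|^2=O(\kappa)$. For $a=0$, it also gives $\|s-p\|\le\kappa/100$. ∎

## 7 Exact Computation with One Parameter

Let $\Gamma$ be any two-player game with perfect recall. In the perturbed game $\Gamma_\varepsilon$, a distribution over $m$ actions must lie in the convex hull of the normalized permutations of $(1,\varepsilon,\dots,\varepsilon^{m-1})$. We use three facts from [9].

- **Representation** (Lemma 3 there). The strategy sets have polynomial-size descriptions $X=\{x\ge0:E_1(\varepsilon)x=e_1\}$ and $Y=\{y\ge0:E_2(\varepsilon)y=e_2\}$, inside unit cubes. The coordinates are realization weights and, for each $h$, a doubly stochastic matrix scaled by the realization weight of $h$. Player $i$'s payoff is $x^\top A_iy$.
- **Properness** (Lemmas 1 and 4 there). Every equilibrium of $\Gamma_\varepsilon$ is $\varepsilon$-proper. The proof uses only that each player best responds, so it applies to general-sum games.
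- **Persistence** (Lemmas 5 and 6 there). For a system $M(\varepsilon)v=d(\varepsilon)$, $v\ge0$, over $\mathbb Z[\varepsilon]$, bounds on its dimensions, degrees and coefficients determine a rational $\varepsilon_0>0$ of polynomial length. If the system is feasible at $\varepsilon_0$, one can compute rational functions solving it on $(0,\varepsilon_0]$ in polynomial time. The proof shows that a feasible basis stays feasible while all minors of $[M\mid d]$ keep their signs.

**Lemma 11 (Lifting).** *There is a polynomial-time computable $\varepsilon_0$ such that the supports of any equilibrium $(x,y)$ of $\Gamma_{\varepsilon_0}$ yield an exact proper equilibrium of $\Gamma$ in polynomial time.*

*Proof.* Take $\varepsilon_0$ for the standard form of the system
$$x\in X,\quad y\in Y,\quad E_1^\top\alpha-A_1y=\xi\ge0,\quad E_2^\top\beta-A_2^\top x=\chi\ge0.$$
Delete the variables of $x,y$ outside the given supports, and those of $\xi,\chi$ inside them. The same $\varepsilon_0$ is valid for the smaller system.

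By LP duality, this system is feasible at $\varepsilon_0$, and every solution at any $\varepsilon$ is an equilibrium of $\Gamma_\varepsilon$. Persistence gives a rational-function solution. Its behavioral probabilities are bounded ratios of polynomials, whose limits can be read from their lowest-order coefficients. ∎

**Lemma 12 (One-parameter search).** *Consider zero-sum bilinear games on nonempty standard-form polytopes inside unit cubes, with rational data affine in $t\in[0,1]$. Suppose their saddle sets $S(t)$ have a closed graph. Let $g(t,x,y)$ be a rational polynomial that is affine in each of $t$, $x$ and $y$ separately. In polynomial time, one can find real algebraic $t$ and $(x,y)\in S(t)$ such that*
$$g=0,\qquad\text{or}\qquad t=1\text{ and }g>0,\qquad\text{or}\qquad t=0\text{ and }g<0.$$

*Proof.* The set $S(t)$ is the projection of a primal–dual system $M(t)v=d(t)$, $v\ge0$. Call $t$ *critical* if it is a root of a minor of $[M\mid d]$ that is not the zero polynomial. These minors have polynomial degree and coefficient length. Root separation [3], applied to products of two minors, shows that distinct critical values differ by more than $2^{-P}$, for a computable and polynomially bounded $P$.

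Find basic feasible solutions at $t=0$ and $t=1$. Unless we are done, $g>0$ at the first and $g<0$ at the second. Bisect, stopping if $g=0$, until we have basic solutions with these signs at points $t^-<t^+$ less than $2^{-P}$ apart.

Cramer's rule extends the two solutions to rational functions $v^\pm(t)$. Within $[t^-,t^+]$, take the maximal interval containing $t^\pm$ on which $v^\pm$ is defined and feasible. Let $J^\pm$ be its closure. Univariate root isolation computes these intervals.

The two intervals intersect. If $[t^-,t^+]$ has no critical value, both equal the whole interval. Otherwise there is exactly one critical value, and persistence shows that both contain it.

The $(x,y)$-parts of $v^\pm$ are bounded rational functions, so they extend continuously to $J^\pm$. The extensions are saddle points because the graph is closed.

Let $t^\circ$ be the right endpoint of $J^-$. Follow $v^-$ from $t^-$ to $t^\circ$. Then move first $x$, and afterwards $y$, linearly to their values in $v^+(t^\circ)$. Finally follow $v^+$ to $t^+$. This path consists of saddle points, since $S(t^\circ)$ is a product of convex sets.

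The function $g$ changes sign along the path. It is a univariate rational function on each outer piece, and it is affine over $\mathbb Q(t^\circ)$ on each inner piece. Thus it has a zero whose coordinates lie in a single number field of polynomial degree. Standard algorithms [3] compute that point, and the signs of its coordinates, in polynomial time. ∎

## 8 Reductions and Consequences

*Proof of Theorem 1.* Finding a fixed point of a circuit $F:Q\to Q$ is PPAD-hard [14, Theorem 14]. Append the outputs (3) for both inputs, with $\gamma=2^{-T}$, and build the game of Section 5. Lemma 4 gives the stated properties.

By Lemmas 5 and 3(c), a profile close to proper yields a point $\hat s$ within $5\cdot2^{-T}$, in each coordinate, of a fixed point.

The branches taken by the original circuit at $\hat s$ define a polytope on which $F$ is affine. Minimize $\|F(s)-s\|_\infty$ on that polytope by linear programming. The optimum is either zero or at least $2^{-P}$, where $P$ is polynomial in the size of the original circuit and independent of $T$. A polynomially large $T$ makes $\|F(\hat s)-\hat s\|_\infty<2^{-P}$. The linear program therefore returns a fixed point.

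For membership, Lemma 11 reduces the task to finding an equilibrium of $\Gamma_{\varepsilon_0}$. These equilibria are the fixed points of
$$(x,y)\mapsto(x',y')=\big(\operatorname{proj}_X(x+A_1y),\ \operatorname{proj}_Y(y+A_2^\top x)\big).$$
This self-map of a cube is polynomial-time computable and has a Lipschitz bound of polynomial bit length. Finding a point that it moves by at most $\delta$, with $\delta$ given in binary, is therefore in PPAD [5].

Given such a point, fix the supports of $x'$ and $y'$. The optimality conditions for the two projections then become linear in $x,y,x',y'$ and the multipliers. Minimize $\|(x,y)-(x',y')\|_\infty$ subject to them. For sufficiently small $\delta$ of polynomial length, the same denominator argument makes the optimum zero. ∎

*Proof of Theorem 2.* Start from Lemma 6. Choose $\kappa$ to be a power of two of order $\eta^2$, with a sufficiently small constant, and build the game of Section 6.3. The quantities $w,K,\mu,2^{-T},M,\rho$ are chosen in that order, and each has polynomial bit length. The tree has polynomial size.

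In a profile close to proper, read the digit outputs in the vector $y$ for $(a,j)=(0,1)$. Lemmas 10 and 3(c) give a point $\hat s$ with $\|\nabla f(\hat s)\|=O(\sqrt\kappa)\le\eta$. ∎

*Proof of Theorem 3.* By Lemma 11, it suffices to find an equilibrium of $\Gamma_{\varepsilon_0}$.

In case (a), write the payoffs as $x^\top Ay+cx_\sigma y_\tau$ and $-x^\top Ay$, where $\sigma,\tau$ are the sequences leading to the exceptional leaf. Apply Lemma 12 to the zero-sum payoff $x^\top Ay+ctx_\sigma$, with $g=y_\tau-t$. The two boundary alternatives are impossible, so $y_\tau=t$. Both strategies are then best replies in $\Gamma_{\varepsilon_0}$.

In case (b), first suppose there is no blunder set. Then $\Gamma$ and the given zero-sum game have the same $\varepsilon$-proper profiles, and [9] applies.

Otherwise let $h$ be the blunder set, say of player 1, with blunders $a,c$. In the perturbed zero-sum game, fix the doubly stochastic matrix at $h$ to be a mixture of two orders. Give weight $t$ to (safe, $a$, $c$) and weight $1-t$ to (safe, $c$, $a$). The constraints are affine in $t$. The strategy sets vary continuously, so the saddle sets have a closed graph.

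Let $G_a=\sum_\sigma x_\sigma(A_1y)_\sigma$, summed over the sequences containing $a$, and define $G_c$ likewise. Then
$$g=b_h(c;t)\,G_a-b_h(a;t)\,G_c$$
has the sign of $V_h(a;b)-V_h(c;b)$ in $\Gamma$. Apply Lemma 12.

The resulting behavior is locally optimal in $\Gamma_{\varepsilon_0}$ at $h$, because safe is best and $t$ respects the comparison of $a$ with $c$. It is locally optimal at every other set, because optimality there depends only on which actions are best. All realization weights are positive. Backward induction over each player's own information sets therefore shows that both strategies are best replies. ∎

**Accuracy and Other Refinements.** The threshold $1/2$ is exact for both hard families. Playing safe at the blunder sets and uniformly elsewhere is within $1/2$ of every proper equilibrium.

The hardness in Theorem 1 also holds for quasi-proper equilibrium, which compares actions under optimal own continuation. The only change to Lemma 5 is that the vanishing term at $h_1$ disappears. Normal-form proper equilibria induce quasi-proper ones [20], so they are hard to compute in these games as well.

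**Scope and Limitations.** The lower bounds exclude polynomial-time algorithms unless PPAD, respectively CLS, is solvable in polynomial time. They use chance probabilities with polynomially many bits, and they make no claim about generic or randomly perturbed games. Theorem 2 is a hardness result only; we do not prove membership in CLS. With one forgotten bit, rational output can be impossible, but the complexity of approximation remains open.
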